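# Bandwidth versus Rounds in Nonconvex Federated Learning: Lower Bounds for All Protocols in Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced federated methods find an $\varepsilon$-stationary point in about $\frac Pp+(1+\frac{\sqrt P}{p})\Gamma$ rounds, where $\Gamma=\zeta\Delta/\varepsilon^2$. Here $p$ of the $P$ clients take part in each round, $\zeta$ is the Hessian-heterogeneity, and $\Delta$ is the initial gap. Existing lower bounds for this task restrict how a client may use its own objective. They leave open whether richer messages, such as Hessians, surrogate models or distilled datasets, could remove most of the rounds.

We prove that the rate is optimal up to a universal constant among all randomized protocols, for every $P\ge2$ and every $p$. Clients may know their entire objectives, compute without limit, and send messages of $2^d$ bits. The dimension $d$ only has to be at least $\log_2(P\Gamma)$. For arbitrary $d$ and message length $B$, we show that the possible saving is at most a factor $O\big((BP\Gamma)^{O(1/d)}\big)$. We also give a method that saves a factor of order $B^{1/d}$ under full participation. In that setting, dividing the number of rounds by $s$ takes messages of $s^{\Theta(d)}$ bits.

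## 1 Introduction

We ask how many rounds of communication are needed for the problem
$$
\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1P\sum_{i=1}^P f_i(x)\Big\},\tag{1}
$$
where client $i$ owns the smooth, possibly nonconvex function $f_i$. The server contacts at most $p$ clients per round and must output a point with $\|\nabla f(x)\|\le\varepsilon$.

### 1.1 Federated learning under Hessian-heterogeneity

When the clients' Hessians differ by at most $\zeta$, local computation replaces the smoothness constant by $\zeta$ in the number of rounds (Murata and Suzuki 2021). Oko, Akiyama, Murata and Suzuki (2022) obtained this gain together with client sampling. Given a large local budget and one initial pass over the clients, their method FLEDGE uses $\tilde O((1+\sqrt P/p)\Gamma)$ rounds, where
$$\Gamma:=\zeta\Delta/\varepsilon^2 .$$
Jiang, Rodomanov and Stich (2025) give further methods of this kind.

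Oko et al. argue that their communication cost is nearly optimal by comparing it with a lower bound on the gradient evaluations of linear-span algorithms. However, a client can inspect all of $f_i$ and summarize it in any way. The comparison therefore leaves a basic question open. Is the interaction required by the problem, or only by the convention of exchanging one gradient at a time?

### 1.2 Lower bounds

The known tight bounds restrict either the algorithm or its access to $f_i$. Arjevani and Shamir (2015) assume a span condition in their multi-round bounds for convex problems. Patel et al. (2022) prove an $\Omega(\Gamma)$ bound for distributed zero-respecting algorithms. Wang (2026) treats capped participation on strongly convex quadratics, also for zero-respecting algorithms. Peng, Tang and Jia (2026) establish the factor $\sqrt P$ for individually smooth components and arbitrary gradient queries.

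The nonconvex instances above are chains in the style of Carmon et al. (2020). They use fresh coordinates for each link, so their dimension grows polynomially. They also have short descriptions, so one pass over the clients with polynomially long messages solves them.

Bounds without such restrictions are known for other questions. These include the total number of bits needed for quadratics or for global nonconvex minimization (Alistarh and Korhonen 2021), and local search (Babichenko, Dobzinski and Nisan 2019). For a single function, $\varepsilon^{-2}$ sequential queries are now known to be necessary in fixed dimension, up to logarithms (Ou, Paudice and Wang 2026; arXiv:2612.39689). Zhou et al. (2025) study parallel queries. Query bounds do not apply to clients who know their functions.

**Table 1: Communication rounds for problem (1).**

| Result | Rounds | Algorithms | Dimension |
|---|---|---|---|
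| FLEDGE (Oko et al.) | $\tilde O\big(\frac Pp+(1+\frac{\sqrt P}p)\Gamma\big)$ | vector messages | any |
| Patel et al. | $\Omega(\Gamma)$ | zero-respecting, $p=P$ | polynomial |
| Peng et al. | $\Omega(P+\sqrt P\,\Gamma)$ | one gradient query per round | polynomial |
| **Corollary 3** | $\Theta\big(\frac Pp+(1+\frac{\sqrt P}p)\Gamma\big)$ | **all**, $\tilde O(d)\le B\le2^d$ | $d\ge\log_2(P\Gamma)$ |
| **Theorem 2** | $\Omega\big(\frac Pp+(1+\frac{\sqrt P}p)\frac{\Gamma}{(BP\Gamma)^{C/d}}\big)$ | **all**, any $B$ | any |
| **Theorem 1** | $\tilde O\big(\frac Pp+(1+\frac{\sqrt{P\log B}}p)\frac{\Gamma}{B^{1/d}}\big)$ | MAPS | any |

**Note:** $B$ is the number of bits in one client message, and $C$ is a universal constant.

### 1.3 Our contributions

- **(i)** We determine the round complexity of (1) among all protocols whose messages have between $\tilde O(d)$ and $2^d$ bits (Corollary 3). The result covers every participation level and has no logarithmic gap. In particular, FLEDGE is optimal up to its logarithms.
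- **(ii)** The lower bound holds in logarithmic dimension. In fixed dimension, and for longer messages, it loses only a factor $(BP\Gamma)^{C/d}$ (Theorem 2).
- **(iii)** Longer messages do help. A new method, MAPS, shows that the dependence on $B^{1/d}$ has the right form (Theorem 1).

We do not determine the sharp constant in the exponent $\Theta(1/d)$, and our value of $C$ is large.

## 2 Preliminaries

Let $P\ge2$, $1\le p\le P$, $L\ge\zeta>0$ and $\Gamma\ge5$. The letters $c$ and $C$ denote positive universal constants. We use the function class of Oko et al.

**Assumption 1 (Smoothness).** Each $f_i$ is $C^2$, with $\|\nabla^2f_i(x)\|\le L$ for all $x$.

**Assumption 2 (Initial gap).** $f(0)-\inf f\le\Delta$.

**Assumption 3 (Hessian-heterogeneity).** $\|\nabla^2f_i(x)-\nabla^2f_{i'}(x)\|\le\zeta$ for all $i,i',x$.

**Definition (Protocol).** All parties share random coins. In each round, the server selects at most $p$ clients, using the coins and all earlier messages. The selected clients then simultaneously send $B\ge1$ bits each. The message of client $i$ is an arbitrary measurable function of $f_i$, the coins, and all messages of earlier rounds. Finally, the server computes an output from the messages and the coins.

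Let $R^\star$ be the least number of rounds in which some protocol outputs an $\varepsilon$-stationary point with probability at least $2/3$, on every instance satisfying Assumptions 1–3.

Computation, memory and server-to-client communication are free in this model. A lower bound therefore also applies when these are limited, when local gradients are stochastic, or when clients must be sampled at random.

## 3 Proposed Method: MAPS

We first show how long messages can be used. Our method is called MAPS (Multiscale Anchor PointS). By rescaling, we assume $\zeta=\varepsilon=1$ when describing and analyzing it, so that $\Delta=\Gamma$.

Put $\eta=1/20$. For $j=0,\dots,h$, fix a maximal $\eta2^j$-separated set $\mathcal N_j\subset\mathbb R^d$ of *anchors*. Anchors of different levels are regarded as distinct. For $j<h$, the parent $\mathrm{par}(v)$ of $v\in\mathcal N_j$ is a nearest point of $\mathcal N_{j+1}$. The parent of $v\in\mathcal N_h$ is the origin.

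> **Algorithm 1: MAPS$(k,h,(b_j),T)$**
>
> Set $x^0=0$ and obtain $\nabla f(0)$ from all clients. For $t=0,\dots,T-1$:
>
> 1. For each $j\le h$ with $2^j\mid t$, draw $b_j$ clients uniformly with replacement, or take all clients if $j=h$. They report $\nabla f_i(v)-\nabla f_i(\mathrm{par}(v))$ for every $v\in\mathcal N_j$ with $\|v-x^t\|\le4k2^j$. The server stores the averages.
> 2. For $v\in\mathcal N_0$, let $\hat g(v)$ be $\nabla f(0)$ plus the latest averages stored at $v$ and its ancestors.
> 3. One client $i$ starts from $x=x^t$ and repeats the following $K=\lceil Lk/\eta\rceil$ times. Let $v\in\mathcal N_0$ be nearest to $x$, and put $G=\hat g(v)+\nabla f_i(x)-\nabla f_i(v)$. If $\|G\|\le1/2$, stop and output $x$. Otherwise set $x\leftarrow x-\frac kK\frac{G}{\|G\|}$.
> 4. The client returns its last point as $x^{t+1}$.

### 3.1 Algorithm description

FLEDGE corrects local gradients at one anchor. That correction is accurate over a distance of order $\varepsilon/\zeta$. MAPS supplies corrections on a net of a ball that is $k$ times larger, so the client can travel $k$ times farther before it communicates. The price is $O(k)^d$ vectors per message.

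Differences between nearby anchors vary little across clients, so few clients suffice to estimate them. Coarse anchors need many clients, but they cover large balls and are rarely refreshed. This schedule is a spatial version of nested variance reduction (Zhou, Xu and Gu 2020).

### 3.2 Convergence guarantee

Let $\lambda=C\log^2(dP\Gamma L/\zeta)$, which accounts for finite precision.

**Theorem 1.** *Under Assumptions 1–3, if $B\ge d\lambda$, then*
$$
R^\star\le C\Big(\frac Pp+\Big(1+\frac{\sqrt P}{p}\Big)\Gamma\Big)\tag{2}
$$
*and*
$$
R^\star\le C\Big(\frac Pp+\Big(1+\frac{\min\{P,\sqrt{P\log(B\Gamma)}\}}{p}\Big)\Big(\frac\lambda B\Big)^{1/d}\Gamma\Big).\tag{3}
$$

Bound (2) is the known rate, which we verify in our finite-bit model. Bound (3) is the guarantee for MAPS. Both are proved in Appendix B.

## 4 Lower Bound for Arbitrary Protocols

The following is our main result.

**Theorem 2.** *Under Assumptions 1–3, for all $d\ge1$ and $B\ge1$,*
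$$
R^\star\ \ge\ c\left(\frac Pp+\Big(1+\frac{\sqrt P}{p}\Big)\frac{\Gamma}{(BP\Gamma)^{C/d}}\right).
$$
*This remains true if each $f_i$ is promised to be $C^\infty$ with a $(\zeta^2/\varepsilon)$-Lipschitz Hessian.*

**Corollary 3.**

1. *If $d\ge\log_2(P\Gamma)$ and $d\lambda\le B\le2^d$, then*
$$R^\star=\Theta\Big(\frac Pp+\Big(1+\frac{\sqrt P}{p}\Big)\frac{\zeta\Delta}{\varepsilon^2}\Big).$$
2. *If $p=P$, $d\ge\log_2(P\Gamma L/\zeta)$ and $B\ge d\lambda$, then*
$$c\,(1+\Gamma B^{-C/d})\le R^\star\le C\,(1+\Gamma B^{-1/d}).$$

*Proof.* In part 1, $(BP\Gamma)^{1/d}\le4$. In part 2, $(P\Gamma)^{1/d}\le2$ and $\lambda^{1/d}=O(1)$. Apply Theorems 1 and 2. ∎

By part 2, for $s$ between a large constant and $c\Gamma$, the message length needed to finish in $\Gamma/s$ rounds is $s^{\Theta(d)}$.

**Finding second-order stationary points.** Such points are also first-order stationary. Theorem 2 therefore applies to that task whenever the Hessian Lipschitz constant is at least $\zeta^2/\varepsilon$.

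**Finite sums.** An incremental first-order method whose oracle answers have $B$ bits is a protocol with $p=1$. Theorem 2 thus gives fixed-dimensional finite-sum lower bounds for finite-precision oracles. Peng et al. list fixed dimension as an open direction for exact oracles.

**Proof outline.** We hide a sequence of random *keys* $u_1,\dots,u_J$, and arrange that every approximate stationary point reveals $u_J$. There are three steps.

1. *Reusing coordinates.* The keys mark a descending valley. After $J$ steps, the valley has depth of order $J$, so smoothness forces it to be wide. But moving between wide wells consumes much of the gap $\Delta$. We store the depth like the digits of a counter: narrow wells change often and pass their depth to wider wells, which change rarely. Wider wells need geometrically fewer coordinates. As in embeddings of line-following problems (Hubáček and Yogev 2017), each key points to both its predecessor and its successor. This excludes spurious stationary points.

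2. *Hiding the function from its owners.* Two groups of clients hold secret shares of the pointers, among many decoys. Auxiliary coordinates combine the shares and cancel the decoys exactly. Making a player report private data in extra coordinates is an idea of Babichenko and Rubinstein (2017). To obtain the factor $\sqrt P$, we spread some pointers as weak signals over a third group. The balance between signal strength and smoothness is the one used by Peng et al.

3. *Bounding arbitrary messages.* We obtain a pointer-chasing problem (Nisan and Wigderson 1993) in which pointers are marked by set intersections, as in Assadi, Chen and Khanna (2019). We compare the protocol with an ideal execution in which each key is drawn only when it is needed.

The complete proof is in Appendix C.

## 5 Conclusion

In the worst case, the round complexity of variance-reduced federated methods cannot be improved by changing what the clients compute or send, unless messages are exponentially long in the dimension. This holds from logarithmic dimension on. Beyond that message length, the gain under full participation is $B^{\Theta(1/d)}$. The sharp exponent, the need for the factor $\sqrt{\log(B\Gamma)}$ in (3), and the analogous tradeoff under the PL condition remain open.

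## Appendix A: Tools

We use two standard concentration inequalities.

- If $X_1,\dots,X_b$ are independent centered vectors of norm at most $\rho$, then $\Pr[\|\frac1b\sum_i X_i\|\ge a]\le2e^{-ba^2/(2\rho^2)}$ (Pinelis 1994).
- If $G\sim\mathcal N(0,I_m)$, then $\Pr[\|G\|\ge\sqrt m+a]\le e^{-a^2/2}$.

**Lemma 4.** *Let $Y_1,\dots,Y_N$ be independent with law $\nu$, and let $\mathcal A$ be an event of positive probability. Put $\xi_a(w)=\Pr[\mathcal A\mid Y_a=w]/\Pr[\mathcal A]$. Then*
$$\sum_a\mathbb E_\nu(1-\xi_a)_+^2\le2\log(1/\Pr[\mathcal A]).$$

*Proof.* The law of $(Y_a)_a$ given $\mathcal A$ has relative entropy at most $\log(1/\Pr[\mathcal A])$ with respect to $\nu^{\otimes N}$. By superadditivity, this bounds the sum of the marginal relative entropies $\mathbb E_\nu[\xi_a\log\xi_a-\xi_a+1]$. Finally, $\xi\log\xi-\xi+1\ge\frac12(1-\xi)_+^2$. ∎

## Appendix B: Proof of Theorem 1

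We take $\zeta=\varepsilon=1$, so that $\nabla f_i-\nabla f$ is $1$-Lipschitz.

**Precision.** Below we have $k\le\Gamma$ and $kT=O(\Gamma)$. All transmitted points and gradient differences therefore have norm polynomial in $P\Gamma L$. The individual gradients at $0$ may be large, but $\|\nabla f(0)\|\le\sqrt{2L\Gamma}$. The sum of their roundings can thus be recovered from residues modulo a polynomially large number. With $O(\log(dP\Gamma L))$ bits per coordinate, rounding changes each gradient estimate, and the value and gradient at each returned point, by less than $10^{-5}$.

**Proof of (2).** Use the local routine of MAPS with $k=\eta$ and the single anchor $v=x^t$. A stop now ends only the current iteration.

Put $b=\lceil\sqrt P\rceil$. Every $b$ iterations, compute $\hat g(x^t)$ from all clients. In between, add to the previous estimate the average of $\nabla f_i(x^t)-\nabla f_i(x^{t-1})$ over $10^5b$ independently sampled clients, as in SARAH (Nguyen et al. 2017). The sampling errors are martingale differences with second moment at most $(2\eta)^2/(10^5b)$. Hence $e_t=\|\hat g(x^t)-\nabla f(x^t)\|$ satisfies $\mathbb Ee_t\le10^{-3}$.

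Within an iteration, $\|G-\nabla f(x)\|\le e_t+\eta$. A step has length $k/K\le\eta/L$, so it decreases $f$ by at least $(k/K)(0.4-e_t)$. If $T'$ of the $T$ iterations run to full length, summing gives
$$0.4\,\eta\,\mathbb ET'\le\Gamma+2\cdot10^{-3}\eta T .$$
Take $T=\lceil500\Gamma\rceil$. With probability at least $0.88$, a uniformly random iteration is stopped and has $e_t\le0.1$. Its endpoint then has gradient norm at most $1$, and we output it. The method makes $O(P+T\sqrt P)$ contacts in $O(T+(P+T\sqrt P)/p)$ rounds.

**Proof of (3).** Put $k=\min\{\Gamma,(B/\lambda)^{1/d}/322\}$. If $k<1$, then (3) follows from (2), so assume $k\ge1$. Let $\Lambda=C\log(B\Gamma)$, and let $h\ge0$ be the least integer with $\Lambda4^h\ge P$. Set
$$T=\lceil4\Gamma/k\rceil+1,\qquad b_j=\lceil\Lambda4^j2^{(h-j)/2}\rceil\ \ (j<h),\qquad b_h=P .$$

By volume comparison, a refresh of one level involves at most $(161k)^d$ anchors. Since $d\le2^d$ and $h=O(\log P)$, a client's reports for all levels fit in one message.

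During the $2^j$ iterations that begin with a refresh of level $j$ at $x^t$, all local iterates stay within $2k2^j$ of $x^t$. The level-$j$ ancestor used at an iterate is within $\eta2^{j+1}$ of that iterate. So every required average is available.

Each batch is drawn after its anchors are determined. By Pinelis's inequality, an average at level $j<h$ has error more than $\frac\eta{12}2^{-(h-j)/4}$ with probability at most $2e^{-\Lambda/1152}$. There are at most $TB$ averages, and these error bounds sum to at most $\eta/2$ over the levels. Thus, with probability at least $2/3$, we have $\|G-\nabla f(x)\|\le2\eta$ at every local iterate.

On this event, any output is $1$-stationary, and each completed iteration decreases $f$ by at least $k/4$. The method therefore stops within $T$ iterations.

Finally, $b_j\le8P2^{-3(h-j)/2}$, so the number of contacts in step 1 is at most
$$\sum_{j\le h}(T2^{-j}+1)b_j=O(P+TP2^{-h})=O\big(P+T\min\{P,\sqrt{P\Lambda}\}\big).$$
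Dividing by $p$ and adding $O(T)$ rounds gives (3). ∎

## Appendix C: Proof of Theorem 2

Put
$$M=BP\Gamma\ge10,\qquad N=\lceil M^{100}\rceil,\qquad r_1=\max\{r_*,N^{10^5/d}\},$$
where $r_*$ is a sufficiently large universal constant. Until Section C.5, fix an integer $n\ge4$ with $nr_1^2\le\Gamma$.

The symbol $\lesssim$ hides universal constants that do not depend on $r_*$. For each *level* $\ell\ge1$, define
$$r_{\ell+1}=r_\ell^{1.1},\qquad k_\ell=r_\ell^{0.01},\qquad D_\ell=k_\ell r_\ell,\qquad\tau_\ell=r_\ell^{1.25},\qquad m_\ell=\Big\lceil\frac{6\log N}{\log k_\ell}\Big\rceil .$$
We repeatedly use that $\sum_\ell r_\ell^{-0.01}$ is as small as we wish when $r_*$ is large. Level subscripts are dropped when the level is clear.

### C.1 Keys and their schedule

Let $\mathcal C_\ell\ni0$ be a maximal $10r_\ell$-separated subset of the ball of radius $D_\ell$ in $\mathbb R^{m_\ell}$. It has at least $(k_\ell/10)^{m_\ell}\ge N^3$ points. Choose $N$ nonzero points of it, call them *addresses*, and label them by $\mathbb Z_N$.

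Let $n_0=1$ and $n_\ell=\lceil r_\ell^{1.45}/\tau_1\rceil$ for $\ell\ge1$. For $s=1,\dots,n$, the $s$-th *tent* is the word $1,2,\dots,v,\dots,2,1$, where the height $v$ is the largest integer with $n_{v-1}\mid s$. A tent of height one is the single letter $1$. Concatenate the tents to obtain $\ell(1),\dots,\ell(J)$, and put $\ell(J+1)=1$. Consecutive levels differ by at most one.

The last index of each of the first $n-2$ tents is called a *junction*. Every junction $j$ satisfies $j\le J-2$ and $\ell(j)=\ell(j+1)=1$.

Key $u_j$ is an address of level $\ell(j)$. The key $u_1$ is fixed, and $u_2,\dots,u_J$ are independent and uniform.

Put $t_0=0$, $t_j=t_{j-1}+\tau_{\ell(j)}$ and $I_j=[t_{j-1},t_j]$ for $1\le j\le J+1$. Set $t_{-1}=-\infty$, and $t_j=+\infty$ for $j>J+1$. For $1\le j\le J$, define:

- $j^-$, the last earlier index of level greater than $\ell(j)$, or $0$ if there is none;
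- $j^+$, the first index in $(j,J]$ of level at least $\ell(j)$, or $\infty$ if there is none;
- the *lifetime* $T_j=[t_{j-2},t_{\max\{j+2,j^+\}}]$.

Each level that occurs gets five *registers* $y_\kappa\in\mathbb R^{m_\ell}$. Its keys are assigned to these registers cyclically. Write $\kappa(j)$ for the register of key $j$, and $y_{(j)}=y_{\kappa(j)}$. Each register has a companion $z_\kappa\in\mathbb R^{m_\ell}$. There is also a scalar *clock* $t$.

**Lemma 5.**

1. $J\le t_{J+1}\le9n\tau_1\le\Gamma$.
2. $t_{j+1}-t_{j^-}\lesssim r_{\ell(j)}^{1.45}$.
3. *Lifetimes of level-$\ell$ keys that share a register are at least $\tau_\ell$ apart.*
4. *The variables $(t,y,z)$ have total dimension at most $d$.*

*Proof.* A tent of height $v$ lasts at most $4\tau_v$. Also, $\tau_{v+1}/n_v\le\tau_1r_v^{-0.075}$, so $\sum_v\tau_v/n_{v-1}\le2\tau_1$. At most $n/n_{v-1}$ tents have height $v$, which proves part 1.

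Let $\ell=\ell(j)$. The keys $j^-+1,\dots,j$ all have level at most $\ell$. They therefore form fewer than $n_\ell$ complete tents and at most two partial ones. At most $n_\ell/n_{v-1}+1$ of the complete tents have height $v$. So $t_{j+1}-t_{j^-}\lesssim n_\ell\tau_1+\tau_{\ell+1}$, which proves part 2.

Let $j_0<\dots<j_5$ be consecutive keys of one level. Then $T_{j_0}$ ends by time $t_{j_2}$, and $T_{j_5}$ starts no earlier than $t_{j_3}$. This proves part 3.

We have $r_1,n\le N$. If a level $\ell\ge2$ occurs, then $k_\ell\le r_{\ell-1}^{0.2}\le n_{\ell-1}\le n$. Hence $m_\ell\le7\log N/\log k_\ell$ for every level that occurs. The total dimension is at most
$$1+10\sum_\ell m_\ell\le1+77000\frac{\log N}{\log r_1}\le10^5\frac{\log N}{\log r_1}\le d.\qquad∎$$

### C.2 A function whose stationary points reveal the last key

Fix a nondecreasing $C^\infty$ function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $a=1,2,3$, let $\beta_a(v)=1-S(\|v\|-a)$. This bump equals $1$ for $\|v\|\le a$ and vanishes for $\|v\|\ge a+1$.

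For key $j$, using the parameters of its level, define a *well*, a *gate* and a *guide*:
$$
\psi_j=\beta_1\Big(\frac{y_{(j)}-u_j}{r}\Big),\qquad
\gamma_j=\beta_2\Big(\frac{y_{(j)}-u_j}{r}\Big),
$$
$$
H_j=\beta_2\Big(\frac{y_{(j)}}{D}\Big)\frac{9D^2-\|y_{(j)}\|^2+2\langle y_{(j)},u_j\rangle}{2r}.
$$
If $\psi_j>0$, then $\gamma_j=1$. If $\|y_{(j)}\|<2D$, then $H_j\ge0$ and $\nabla H_j=(u_j-y_{(j)})/r$. For a dummy key $0$, put $\psi_0=\gamma_0=1$ and $H_0=0$.

For $1\le j\le J+1$, let $s_j(t)=S((t-t_{j-1})/\tau_{\ell(j)})$, which rises from $0$ to $1$ across $I_j$. Put $s_0=1$ and $s_\infty=0$. Define
$$
\mu_j(t)=4\int_0^t(1-s_{j+1})\quad(0\le j\le J),\qquad w_0=\mu_0,
$$
$$
w_j=(s_j-s_{j^+})(\mu_j-\mu_{j^-}),\qquad g_j=s_{j-1}-s_{j+1}\qquad(1\le j\le J),
$$
and put $g_{J+1}=0$. For $j\ge1$, the functions $w_j,g_j,g_{j+1}$ are nonnegative and vanish outside $T_j$. Moreover, $g_j=1$ on $I_j$.

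Confine each register by $U_\kappa=\sqrt r\int_0^{\|y_\kappa\|}S(v/D-1)\,dv$. With $x=(t,y)$, the hard function is
$$
F(x)=t+\sum_\kappa U_\kappa-\sum_{j=0}^Jw_j\psi_j-\sum_{j=1}^Jg_j\,(\gamma_{j-1}+\gamma_j)(H_{j-1}+H_j).\tag{4}
$$

**Lemma 6.** *If $\|\nabla F(x)\|\le1/2$, then $\|y_{(J)}-u_J\|<2r_1$.*

*Proof.* **Step 1: the registers are bounded.** By Lemma 5(3), at a given time each register appears in (4) on behalf of at most one key. Suppose $\|y_\kappa\|\ge2D$. Then the wells and gates on this register vanish nearby, its guides contribute a gradient of norm $\lesssim k$, and $\|\nabla U_\kappa\|=\sqrt r$. This contradicts the hypothesis. So every register has norm below its $2D$, and all guides are nonnegative.

**Step 2: the clock derivative.** On $I_j$, only $s_j$ varies. It enters the last sum of (4) together with keys of level at most $\ell(j)+2$. Their guides have magnitude $\lesssim r_{\ell(j)+2}^{1.02}\le r_{\ell(j)}^{1.24}$, while $|s_j'|\lesssim r_{\ell(j)}^{-1.25}$. Hence, for all $t$,
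$$
\Big|\partial_tF-1+\sum_{i=0}^Jw_i'\psi_i\Big|\le\frac14 .\tag{5}
$$
For $t\le0$, the sum equals $4$, which contradicts the hypothesis. For $t\ge t_J$, it equals $w_J'\psi_J$. In that case $\psi_J>0$, which is the claim. It remains to exclude $t\in I_j$ for $1\le j\le J$.

**Step 3: the two current wells agree.** Let $i\in\{j-1,j\}$ with $i\ge1$ and $y_{(i)}\ne u_i$. Differentiate in the unit direction $e$ that moves $y_{(i)}$ straight away from $u_i$. Then $\partial_e\psi_i\le0$ and $\partial_e\gamma_i\le0$. Also $\partial_eU_{\kappa(i)}\ge0$, because $\|u_i\|\le D$. Every term of (4) therefore has a nonnegative derivative. Since $g_j=1$,
$$
\partial_eF\ge(\gamma_{j-1}+\gamma_j)\,\|y_{(i)}-u_i\|/r_{\ell(i)} .
$$
If either $\psi_{j-1}$ or $\psi_j$ is positive, then $\gamma_{j-1}+\gamma_j\ge1$, and this inequality forces both to equal $1$. Thus $\psi_{j-1}=\psi_j\in\{0,1\}$.

**Step 4: the clock is not stationary.** On $I_j$, we have $w_i=0$ for $i>j$ and $w_i'\le0$ for $i\le j-2$. For $i\ge1$, we also have
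$$s_i-s_{i^+}=(1-s_j)\,\mathbf 1[i\le j-1<i^+]+s_j\,\mathbf 1[i\le j<i^+].$$
The indices $i\ge1$ with $i\le j<i^+$ are exactly the positive members of the chain $j,\,j^-,\,(j^-)^-,\dots$. The sum of the weights therefore telescopes to $\sum_iw_i=(1-s_j)\mu_{j-1}+s_j\mu_j$. Consequently,
$$
\sum_iw_i'=s_j'(\mu_j-\mu_{j-1})+4(1-s_j)^2+4s_j\ge3 .
$$
If both current wells equal $0$, then $\sum_iw_i'\psi_i\le0$. If both equal $1$, then $\sum_iw_i'\psi_i\ge\sum_iw_i'\ge3$. In either case (5) gives $|\partial_tF|\ge3/4$, a contradiction. ∎

Grouping terms by their well or gate, write $F=V-\sum_{j=1}^J\Phi_j(x;u_{j-1},u_j,u_{j+1})$, where
$$
V=t+\sum_\kappa U_\kappa-w_0-g_1H_1,
$$
$$
\Phi_j=w_j\psi_j+\gamma_j\big[g_j(H_{j-1}+H_j)+g_{j+1}(H_j+H_{j+1})\big].
$$
The function $V$ involves no random key. The function $\Phi_j$ vanishes unless $t\in T_j$ and $\|y_{(j)}-u_j\|<3r$.

Say that a map has *size $A$ at scale $s$* if its $q$-th derivative has operator norm $\lesssim As^{-q}$ for $q=0,1,2,3$. In a product, sizes multiply and the smaller scale applies. The bumps $\beta_a$ have size $1$ at scale $1$ in every dimension.

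**Lemma 7.** *For any codewords in its three arguments, $\Phi_j$ has size $r^{1.45}$ at scale $r^{0.9}$, where $r=r_{\ell(j)}$.*

*Proof.* Write $\ell=\ell(j)$. The well and the gate have size $1$ at scale $r$. The three guides have size $r_{\ell+1}^{1.02}\le r^{1.45}$ at scale $r^{1/1.1}\ge r^{0.9}$. The steps $s_{j-1},\dots,s_{j+2},s_{j^+}$ are constant or have level at least $\ell-2$, so their scale is at least $r^{1.25/1.21}\ge r$.

On the support of $s_j$, the function $\mu_j-\mu_{j^-}$ is $\lesssim r^{1.45}$ by Lemma 5(2). Its derivative there is $4(s_j-s_{j+1})$ if $j^-=j-1$, and $4(1-s_{j+1})$ otherwise. The product rule finishes the proof. ∎

### C.3 Splitting the function among the clients

We build two random instances.

- In the **clean** instance, the clients form two groups, Alice and Bob, of sizes $\lceil P/2\rceil$ and $\lfloor P/2\rfloor$.
- The **noisy** instance is used only if $P\ge r_1p$. Alice and Bob have $\lfloor P/3\rfloor$ clients each, and the other clients form a set $\mathcal I$. Put $\bar p=\lfloor P/r_1\rfloor$ and $\sigma^2=100\bar pD_1^2/\log N$.

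The *players* are Alice, Bob, and each member of $\mathcal I$. Player $i$ holds a table $(Y^i_{j,a})$, indexed by $j\le J$ and by addresses $a$ of level $\ell(j)$. Given the keys, the entries with $a\ne u_j$ are independent of each other and of the remaining entries. They have the following *null laws*.

- For Alice and Bob, an entry is uniform on $\mathbb Z_N^2$ with probability $N^{-0.6}$. Otherwise it is a blank $\bot$.
- For $i\in\mathcal I$, an entry is $\mathcal N(0,\sigma^2I_{m_1})$ if $j$ is a junction. Otherwise it is $0$.

The *planted entries* $W^i_j=Y^i_{j,u_j}$ are drawn independently for each $j$, as follows.

- $W_j^{\mathsf A}$ is uniform on $\mathbb Z_N^2$, and $W_j^{\mathsf A}+W_j^{\mathsf B}$ is the pair of labels of $(u_{j-1},u_{j+1})$. Labels of nonexistent keys are set to zero. At junctions of the noisy instance, the second label is also set to zero.
- For $i\in\mathcal I$, the entries $W_j^i$ are independent $\mathcal N(u_{j+1},\sigma^2I)$ vectors at junctions, and $0$ otherwise.

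Call the tables *typical* if both of the following hold.

1. At no unplanted position are Alice's and Bob's entries both nonblank.
2. Every Gaussian noise vector has norm at most $30D_1\sqrt{\bar p}$. At each position, the average of the noise vectors over $\mathcal I$ has norm at most $60D_1r_1^{-1/2}$.

The first condition fails with probability at most $JN^{-0.2}$. Since $m_1\le\log N$, a standard Gaussian in $\mathbb R^{m_1}$ has norm above $3\sqrt{\log N}$ with probability at most $N^{-2}$. So the second condition fails with probability at most $2M/N$. The tables are thus typical with probability at least $0.99$.

**Alice's function.** For each level, put $\delta=r/k^2$ and fix an injection $\mathrm{enc}:\mathbb Z_N^2\cup\{\bot\}\to k^{-2}\mathcal C_\ell$. Its values are $10\delta$-separated and have norm at most $r/k$. Let $\omega_j(t)$ be a cutoff of size $1$ at scale $r$ that equals $1$ on $T_j$ and vanishes beyond distance $r$ from $T_j$. Define
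$$
E_\kappa(x)=\sum_{j:\kappa(j)=\kappa}\ \sum_a\omega_j(t)\,\beta_3\Big(\frac{y_\kappa-a}{r}\Big)\mathrm{enc}(Y^{\mathsf A}_{j,a}),
$$
$$
f_{\mathsf A}(x,z)=\sum_\kappa r^{0.6}\sqrt{\delta^2+\|z_\kappa-E_\kappa(x)\|^2}.
$$
This function pulls $z_\kappa$ toward the code of Alice's current entry.

**Bob's function.** For a pair of labels $\alpha$, let $\Phi_{j,a,\alpha}$ be $\Phi_j$ with middle argument $a$ and with outer arguments labelled by $\alpha$. At junctions of the noisy instance, use the zero vector as the third argument instead. Define
$$
f_{\mathsf B}(x,z)=V(x)-\sum_{j}\ \sum_{a:Y^{\mathsf B}_{j,a}\ne\bot}\ \sum_{\alpha\in\mathbb Z_N^2}\beta_1\Big(\frac{z_{\kappa(j)}-\mathrm{enc}(\alpha)}{\delta}\Big)\Phi_{j,a,\alpha+Y^{\mathsf B}_{j,a}}(x).
$$

**The other clients.** The function $\Phi_j$ is affine in its third argument. At a junction, the part omitted by Bob in the noisy instance is $\langle u_{j+1},\Psi_{j,u_j}\rangle$, where
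$$
\Psi_{j,a}(x)=g_{j+1}(t)\,\beta_2\Big(\frac{y_{(j)}-a}{r_1}\Big)\beta_2\Big(\frac{y_{(j+1)}}{D_1}\Big)\frac{y_{(j+1)}}{r_1}.
$$
Client $i\in\mathcal I$ receives
$$\tilde f_i=-\frac P{|\mathcal I|}\sum_{j\text{ junction}}\ \sum_a\langle Y^i_{j,a},\Psi_{j,a}\rangle .$$
A client in Alice's or Bob's group receives $f_{\mathsf A}$ or $f_{\mathsf B}$, multiplied by $P$ over the size of the group. These multipliers are at most $5$.

Let $\tilde f=\frac1P\sum_i\tilde f_i$. Put $Z=5$ in the clean instance and $Z=5\sqrt P$ in the noisy one.

**Lemma 8.** *For typical tables:*

1. *The second and third derivatives of each $\tilde f_i$ have norm at most $Z$.*
2. $\tilde f(0)-\inf\tilde f\le nr_1^2$.
3. *If $\|\nabla\tilde f(x,z)\|\le1/8$, then $u_J$ is the address nearest to $y_{(J)}$.*

*Proof.* **Part 1.** For a fixed register, the terms of $E_\kappa$ have disjoint supports. So $E_\kappa$ has size $r/k$ at scale $r$. The corresponding term of $f_{\mathsf A}$ then has second and third derivatives $\lesssim r^{0.6}/\delta=r^{-0.38}$.

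Bob's terms with $\kappa(j)=\kappa$ also have disjoint supports. By Lemma 7, their sum has size $r^{1.45}$ at scale $r^{0.9}$, so its second and third derivatives are $\lesssim r^{-0.35}$. The same bound holds for each $U_\kappa$, and with $r=r_1$ for the rest of $V$. Summing over registers bounds the second and third derivatives of $f_{\mathsf A}$ and $f_{\mathsf B}$ by $1$.

Each $\Psi_{j,a}$ has size $k_1$ at scale $r_1$, and any point lies in $O(1)$ of their supports. A client in $\mathcal I$ therefore has second and third derivatives $\lesssim k_1D_1\sqrt P/r_1^2$, which is at most $Z$.

**Part 2.** Addresses are far from the origin, so all bumps around addresses vanish there. Hence $\tilde f(0)=V(0)+\min f_{\mathsf A}$, and $V(0)\le0$.

At any point, at most one of Bob's terms is nonzero for each $j$. Also, $t-\sum_jw_j\ge-4t_{J+1}$ for all $t$. By the guide estimate in Step 2 of Lemma 6 and by typicality, the guide terms and the contribution of $\mathcal I$ together have magnitude at most $t_{J+1}$. The gap is therefore at most $5t_{J+1}\le nr_1^2$.

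**Part 3.** Suppose $\|z_\kappa-E_\kappa(x)\|\ge\delta$ for some $\kappa$. Then $\|\nabla_{z_\kappa}f_{\mathsf A}\|\ge r^{0.6}/\sqrt2$, whereas $\|\nabla_{z_\kappa}f_{\mathsf B}\|\lesssim r^{0.55}$. This contradicts the hypothesis. So $(x,z)$ lies in the open set $\Omega$ on which $\|z_\kappa-E_\kappa(x)\|<\delta$ for all $\kappa$.

Wherever some $\Phi_{j,a,\alpha}$ is nonzero, we have $E_{\kappa(j)}(x)=\mathrm{enc}(Y^{\mathsf A}_{j,a})$. On $\Omega$, Bob's bump then equals $\mathbf 1[\alpha=Y^{\mathsf A}_{j,a}]$. By typicality, only planted positions survive. Thus, on $\Omega$,
$$\tilde f(x,z)=F(x)+\mathcal E(x)+f_{\mathsf A}(x,z).$$
Here $\mathcal E$ comes from the averaged Gaussian noise, and it is zero in the clean instance. It satisfies $\|\nabla\mathcal E\|\lesssim k_1^2r_1^{-1/2}$.

On $\Omega$, we also have $\nabla_xf_{\mathsf A}=-\sum_\kappa(\partial_xE_\kappa)^\top\nabla_{z_\kappa}\tilde f$, and $\sum_\kappa\|\partial_xE_\kappa\|\lesssim\sum_\ell1/k_\ell$. For large $r_*$, it follows that $\|\nabla F\|\le2\|\nabla\tilde f\|+1/8\le1/2$. Apply Lemma 6. ∎

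### C.4 The last key cannot be found quickly

Let $R_0=1$ in the clean instance and $R_0=\lfloor\bar p/p\rfloor$ in the noisy one.

**Lemma 9.** *A protocol with $(n-2)R_0$ rounds guesses $u_J$ with probability at most $0.1$.*

*Proof.* Fix the coins. The protocol sends at most $M$ bits, so it has at most $2^M$ transcripts. For a partial transcript $\pi$, let $\mathcal A_i(\pi)$ be the set of tables on which player $i$ would send the messages that $\pi$ attributes to it. Then $\pi$ occurs exactly when every player's table lies in its set.

Let $\nu_{ij}$ be the law of player $i$'s table when the entries $Y^i_{s,u_s}$ for $s\le j$ are fixed to $W^i_s$, and all other entries are independent null entries. Put $a_{ij}(\pi)=\nu_{ij}(\mathcal A_i(\pi))$. In the real execution,
$$\mathbb P(\pi\mid u,W)=\prod_ia_{iJ}(\pi).$$

**An ideal execution.** Define a law $\mathbb Q$ in stages $j=1,\dots,J$, starting from the empty transcript $\pi_0$. In stage $j$:

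1. Draw $u_{j+1}$ (if $j<J$) and the entries $(W_j^i)_i$ from their true law.
2. Each player independently draws a fresh table from $\nu_{ij}$ conditioned on $\mathcal A_i(\pi_{j-1})$. If that event has probability zero, omit the conditioning.
3. Continue the protocol for $R_0$ rounds if $j$ is a junction, and for no rounds otherwise. Call the resulting transcript $\pi_j$.

The pair $(u,W)$ has the same law under $\mathbb P$ and $\mathbb Q$. Under $\mathbb Q$, the transcript is complete by stage $J-2$, so it is independent of $u_J$.

Put $\xi_{ij}=a_{ij}(\pi_{j-1})/a_{i,j-1}(\pi_{j-1})$, with $0/0=0$. In particular, $\xi_{i1}=1$. As long as these ratios are positive, stage $j$ has transition probability $\prod_ia_{ij}(\pi_j)/a_{ij}(\pi_{j-1})$. Telescoping gives
$$
\prod_ia_{ij}(\pi_j)=\mathbb Q(\pi_j\mid u,W)\prod_i\prod_{s\le j}\xi_{is}.\tag{6}
$$

Let $\theta=1/(100M)$, and let $\mathcal G$ be the event that every $\xi_{ij}\ge1-\theta$. There are at most $PJ\le M$ ratios. So (6) with $j=J$ shows that, on $\mathcal G$,
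$$\mathbb P(\pi_J\mid u,W)\ge0.99\,\mathbb Q(\pi_J\mid u,W).\tag{7}$$
We now show that $\mathcal G$ is likely under $\mathbb Q$.

**Short lists.** Except with probability $0.01$, we have $\mathbb Q(\pi_J\mid u,W)\ge2^{-M}/100$. Suppose this holds and $\mathcal G$ first fails at stage $j+1$. Then (6) implies that every player satisfies
$$a_{ij}(\pi_j)\ge2^{-M}/200.\tag{8}$$
It is therefore enough to bound, for each $i$ and $j<J$, the probability that (8) holds and $\xi_{i,j+1}<1-\theta$.

When (8) holds, apply Lemma 4 under $\nu_{ij}$ to the event $\mathcal A_i(\pi_j)$ and the entries $(Y^i_{j+1,a})_a$, whose null law we call $\nu$. This gives functions $\xi_a$ with $\xi_{i,j+1}=\xi_{u_{j+1}}(W^i_{j+1})$. Define
$$\mathcal L=\{a:\ \mathbb E_\nu(1-\xi_a)_+^2>N^{-0.7}\}.$$
When (8) fails, put $\mathcal L=\emptyset$. In both cases $|\mathcal L|\le3MN^{0.7}$. The list is determined by $u_{\le j}$, $W^i_{\le j}$ and $\mathcal A_i(\pi_j)$.

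**The next key is rarely on the list.** Condition on stages $1,\dots,j-1$.

First suppose that $j$ is not a junction of the noisy instance. Then stage $j$ has at most one round. The set $\mathcal A_i(\pi_j)$ depends only on $\pi_{j-1}$ and player $i$'s own new messages. These are generated from the past, $W_j^i$, and independent randomness. The single entry $W_j^i$ is independent of $u_{j+1}$, so $\mathcal L$ is too. Hence $\mathbb Q[u_{j+1}\in\mathcal L]\le3MN^{-0.3}$.

At a junction of the noisy instance, Alice's and Bob's entries are jointly independent of $u_{j+1}$. At most $\bar p$ clients are contacted during the stage. Reveal their Gaussian entries in order of first contact, and then reveal that of player $i$. This exhibits $\mathcal L$ as a randomized function of $\bar p+1$ independent samples from $\mathcal N(u_{j+1},\sigma^2I)$. Their likelihood ratio against centered samples has second moment at most $e^{(\bar p+1)D_1^2/\sigma^2}\le N^{0.02}$. With centered samples, the list is independent of the key. By Cauchy–Schwarz,
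$$\mathbb Q[u_{j+1}\in\mathcal L]\le(3MN^{-0.28})^{1/2}.$$
In both cases, the probability is at most $M^{-4}$.

**A key off the list is harmless.** If (8) holds and $u_{j+1}\notin\mathcal L$, Markov's inequality gives
$$\nu\{\xi_{u_{j+1}}<1-\theta\}\le N^{-0.7}/\theta^2 .$$
Condition on stages $1,\dots,j$ and on all keys. For Alice or Bob, $W^i_{j+1}$ has density at most $N^{0.6}$ with respect to $\nu$. For a client in $\mathcal I$, its density has second moment at most $N^{0.01}$. So the conditional probability that $\xi_{i,j+1}<1-\theta$ is at most
$$\max\{N^{-0.1}/\theta^2,\ N^{-0.345}/\theta\}\le M^{-4}.$$

A union bound now gives $\mathbb Q(\mathcal G)\ge1-0.01-2M^{-3}\ge0.98$. Under $\mathbb Q$, the guess is correct with probability at most $1/N$. By (7), the real execution guesses wrongly with probability at least $0.99(0.98-1/N)\ge0.9$. ∎

### C.5 Completing the proof

**The term $P/p$.** Give every client the function $\frac\zeta2\|x\|^2$. Add $\pm3P\varepsilon x_1$ to one uniformly random client, with a random sign. The gap is $4.5\varepsilon^2/\zeta\le\Delta$, and the two signs give disjoint sets of $\varepsilon$-stationary points.

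For fixed coins, an $R$-round protocol contacts at most $Rp$ clients on the unmodified instance. If the special client is not among them, the output does not depend on the sign. The success probability is thus at most $\frac12+\frac{Rp}{2P}$, so
$$R^\star\ge P/(3p).\tag{9}$$

**The other terms.** For either instance, take $n=\lfloor\Gamma/(128Zr_1^2)\rfloor$, and suppose that $n\ge4$. Pad with unused coordinates and rescale:
$$f_i(v)=8\varepsilon s\,\tilde f_i(v/s),\qquad s=16\varepsilon Z/\zeta .$$
For typical tables, Lemma 8 gives $\|\nabla^2f_i\|\le\zeta/2$ and $\|\nabla^3f_i\|\le\zeta^2/\varepsilon$. The gap is at most $128\varepsilon^2Znr_1^2/\zeta\le\Delta$. So Assumptions 1–3 hold, and every $\varepsilon$-stationary point determines $u_J$.

Extend a correct protocol arbitrarily to atypical inputs. It guesses $u_J$ with probability at least $0.99\cdot\frac23$. Lemma 9 therefore gives $R^\star>(n-2)R_0$.

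The clean instance yields
$$R^\star\ge c\,\Gamma/r_1^2.\tag{10}$$
If $n<4$, then $\Gamma/r_1^2=O(1)$, and (10) follows from (9) instead.

If $P\ge r_1p$, then $R_0\ge P/(2r_1p)$ in the noisy instance, which yields
$$R^\star\ge c\,\frac{\sqrt P}{p}\,\frac{\Gamma}{r_1^3}.\tag{11}$$
If $n<4$ there, then $\Gamma/r_1^2=O(\sqrt P)$, and (11) follows from (9). If $P<r_1p$, then $\sqrt P/p<r_1$, and (11) follows from (10).

Finally, $r_1^3\le r_*^3(BP\Gamma)^{C/d}$. Averaging (9), (10) and (11) proves Theorem 2. ∎
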